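\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb,amsmath}
\usepackage{enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\mainmatter

\title{Stability under One-Sided and Approximate Neutrality in Hedonic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stability under One-Sided and Approximate Neutrality}
\institute{}

\maketitle

\begin{abstract}
Suksompong proved that \textit{subset-neutral} hedonic games have a Nash stable, and hence an individually stable, partition. These are the games with a utility representation in which any two members of any coalition gain equally from each other's presence. We extend the theorem in two directions. First, we show that a one-sided inequality suffices, imposed only on subsets of the coalitions that a player could enter. In particular, if preferences are separable or utilities are submodular, an individually stable partition exists provided that the two gains agree whenever both are nonnegative. Second, we find the exact tradeoff between neutrality and Nash stability. Consider all games in which the gains of players $i$ and $j$ from each other always differ by at most $\delta_{ij}$. Every such game has a partition in which no player $i$ can gain more than $\eps_i$ by moving if and only if $\sum_{\{i,j\}\subseteq S}\delta_{ij}\leq\sum_{i\in S}\eps_i$ for every set $S$ of players. If this inequality fails for a set of at least three players, the corresponding guarantee fails for individual stability as well.
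\end{abstract}

\section{Introduction}

People who work together seldom benefit from one another to the same degree. A junior researcher may gain more from a senior colleague than the colleague gains from her, and a firm may want to join a consortium whose members would prefer to keep it out. Some of the most useful guarantees of stable coalitions nevertheless assume perfect reciprocity. It is natural to ask which part of this assumption is needed, and how much stability is lost when it holds only approximately.

Hedonic games, in which each player cares only about the membership of her own coalition, go back to Dr\`eze and Greenberg (1980). Bogomolnaia and Jackson (2002) proved that symmetric additively separable games have a Nash stable partition, and that without symmetry even an individually stable partition may fail to exist. Suksompong (2015, Theorem~1) extended the existence result to \textit{subset-neutral} games, where every team within a coalition yields the same value to each of its members. Both proofs use an exact potential in the sense of Monderer and Shapley (1996). For later uses of potentials in coalition formation, see Gusev (2021) and Hasan (2026). Without assuming symmetry, Brandt et al.\ (2024) showed that individually stable dynamics converge in additively separable games with at most one nonnegative value. Caskurlu and Kizilkaya (2022) added Pareto optimality to Suksompong's separate result on the common ranking property, which we do not consider here. For strategic games, Candogan et al.\ (2013) obtained approximate equilibria in terms of the distance to a potential game, and Azrieli and Shmaya (2013) obtained them when each player has little influence on every other player's payoff. In our setting no potential is given and the influence may be arbitrarily large. Only its asymmetry is restricted.

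We start from the fact that subset neutrality is a local condition: within every coalition, player $i$ gains as much from $j$ as $j$ gains from $i$. In Section~\ref{sec:onesided} we replace it by \textit{one-sided neutrality}, which asks only that a potential entrant give at least as much as she gets, on all subsets of the coalition that she enters. This yields Nash stable and individually stable partitions in classes that strictly contain the subset-neutral games (Theorem~\ref{thm:exact}). For separable preferences or submodular utilities, individual stability requires reciprocity only between players whose gains from each other are both nonnegative. Theorem~\ref{thm:exact} thus contains both Suksompong's theorem and the convergence statement of Brandt et al.\ mentioned above. For additively separable games, our condition is the weakest restriction on pairs of values that allows all symmetric games and guarantees individual stability (Theorem~\ref{thm:maximal}).

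In Section~\ref{sec:approx} we let the gains of $i$ and $j$ from each other differ by up to $\delta_{ij}$, and let player $i$ ignore improvements of at most $\eps_i$. We assume neither separability nor a bound on the utilities. We show that approximate Nash stability is guaranteed if and only if
\[
\sum_{\{i,j\}\subseteq S}\delta_{ij}\;\leq\;\sum_{i\in S}\eps_i\qquad\text{for every set $S$ of players}
\]
(Theorem~\ref{thm:threshold}). Suksompong's theorem is the case $\delta=\eps=0$. The partition that we find also withstands swaps and rotations of players, up to the sum of their tolerances. A violation by a set of at least three players can destroy approximate individual stability too. In particular, if $n\geq3$ and all $\delta_{ij}$ equal $c$, the best common tolerance is exactly $(n-1)c/2$ for both notions.

\section{Definitions and notation}

This section fixes the model and the stability notions, and recalls subset neutrality.

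The set of players is $N=\{1,\ldots,n\}$, and $N_i$ is the family of subsets of $N$ that contain $i$. A \textit{game} is a profile $u$ of functions $u_i:N_i\to\mathbb{R}$. It represents the preferences given by $C\succeq_i D$ if and only if $u_i(C)\geq u_i(D)$. For a partition $\pi$ of $N$, we write $C_\pi(i)$ for the coalition containing $i$. We abbreviate $C\setminus\{i\}$ to $C-i$. A coalition $C$ is \textit{individually rational} if $C\succeq_i\{i\}$ for all $i\in C$.

For distinct $i,j\in C$, the \textit{gain of $i$ from $j$ in $C$} is
\[
m_{ij}(C)=u_i(C)-u_i(C-j).
\]
Player $i$ is \textit{welcome} in $D\in N_i$ if $m_{ji}(D)\geq0$ for all $j\in D-i$.

When players change coalitions, we regard the partition as also containing $n$ distinct empty coalitions.

\begin{definition}
In an \textit{exchange} by a nonempty set $M\subseteq N$, all members of $M$ simultaneously leave their coalitions and enter different ones, so that every coalition loses at most one player and receives at most one player. If the exchange turns $\pi$ into $\pi'$, the \textit{improvement} of $i\in M$ is $u_i(C_{\pi'}(i))-u_i(C_\pi(i))$. A \textit{move} is an exchange by a single player $i$. It is \textit{accepted} if $i$ is welcome in $C_{\pi'}(i)$.
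\end{definition}

\begin{definition}
Let $\eps\in\mathbb{R}_{\geq0}^N$. An \textit{$\eps$-deviation} is a move by a player $i$ with improvement greater than $\eps_i$. A partition is \textit{$\eps$-Nash stable} if it admits no $\eps$-deviation, and \textit{$\eps$-individually stable} if it admits no accepted $\eps$-deviation.
\end{definition}

We omit $\eps$ when it is zero. The resulting notions are those of Bogomolnaia and Jackson (2002), and they depend only on the preferences. Our results on exact stability therefore apply to every preference profile that has some representation satisfying the hypotheses.

\begin{definition}
A game is \textit{additively separable} if $u_i(C)=\sum_{j\in C-i}v_i(j)$ for some real numbers $v_i(j)$. It is moreover \textit{symmetric} if $v_i(j)=v_j(i)$ for all $i\neq j$.
\end{definition}

\begin{definition}[Suksompong, 2015]
A game is \textit{subset-neutral} if there is a real function $w$ on the nonempty subsets of $N$ such that $u_i(C)=\sum_{i\in T\subseteq C}w(T)$ for all $i\in C\subseteq N$. A preference profile is subset-neutral if it is represented by such a game.
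\end{definition}

\begin{definition}
A game is \textit{substitutable} if $m_{ij}(D)\geq0$ implies $m_{ij}(C)\geq0$ whenever $i\neq j$ and $\{i,j\}\subseteq C\subseteq D$.
\end{definition}

Substitutability holds if preferences are \textit{separable}, meaning that the sign of $m_{ij}(C)$ does not depend on $C$. It also holds if utilities are \textit{submodular}, meaning that $m_{ij}(C)\geq m_{ij}(D)$ for $\{i,j\}\subseteq C\subseteq D$. An additively separable game has both properties, since there $m_{ij}(C)=v_i(j)$.

\section{One-sidedly neutral hedonic games}
\label{sec:onesided}

In this section, we introduce one-sided neutrality and construct the potential used in the rest of the paper. We deduce the existence of stable partitions, and then show that for additively separable games no weaker restriction on pairs of values guarantees individual stability.

An \textit{admission rule} is a tuple $\cA=(\cA_i)_{i\in N}$ with $\cA_i\subseteq N_i$. It lists the coalitions that each player may create by moving.

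\begin{definition}
A game is \textit{one-sidedly neutral on $\cA$} if
\[
m_{ij}(C)\leq m_{ji}(C)\qquad\text{whenever $i\neq j$ and $\{i,j\}\subseteq C\subseteq D$ for some $D\in\cA_i$.}
\]
\end{definition}

Two rules will be important. The family $\cV_i$ of \textit{viable} coalitions consists of $\{i\}$ and all $D\in N_i$ such that $D\succ_i\{i\}$ and $D-i$ is individually rational. The family $\cW_i$ consists of the coalitions in which $i$ is welcome; it too contains $\{i\}$. We write $\cV\cap\cW$ for the rule $(\cV_i\cap\cW_i)_{i\in N}$.

Suppose that a coalition is assembled one player at a time, and add up the utilities of the players at the moments when they arrive. In a subset-neutral game the total is independent of the order, as with the potential of Hart and Mas-Colell (1989). In general it depends on the order, and we take the smallest total. The next lemma also allows correction terms $p_{ij}$, which will be zero until Section~\ref{sec:approx}.

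\begin{lemma}
\label{lem:potential}
Let $\cA$ be an admission rule, and let $p_{ij}\geq0$ for $i\neq j$. Suppose that
\begin{equation}
\label{eq:hyp}
m_{ij}(C)-m_{ji}(C)\leq p_{ij}+p_{ji}
\end{equation}
whenever $i\neq j$ and $\{i,j\}\subseteq C\subseteq D\in\cA_i$. Put $p_i(C)=\sum_{j\in C-i}p_{ij}$, and define
\[
P(\emptyset)=0,\qquad P(C)=\min_{i\in C}\bigl\{P(C-i)+u_i(C)+p_i(C)\bigr\},
\]
and $\Phi(\pi)=\sum_{C\in\pi}P(C)$. Then
\begin{align}
P(C)-P(C-i)&\leq u_i(C)+p_i(C)&&\text{if $i\in C$,}\label{eq:upper}\\
P(C)-P(C-i)&\geq u_i(C)-p_i(C)&&\text{if $i\in C\subseteq D\in\cA_i$.}\label{eq:lower}
\end{align}
Moreover, if an exchange by $M$ turns $\pi$ into $\pi'$, and $C_{\pi'}(i)\in\cA_i$ for all $i\in M$, then
\begin{equation}
\label{eq:exchange}
\Phi(\pi')-\Phi(\pi)\geq\sum_{i\in M}\bigl(u_i(C_{\pi'}(i))-u_i(C_\pi(i))-p_i(N)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:upper} follows from the definition of $P$. For \eqref{eq:lower}, fix $i$ and $D\in\cA_i$ and use induction on $|C|$. Let $j$ attain the minimum that defines $P(C)$. If $j=i$, as must happen when $|C|=1$, the claim follows from $p_i(C)\geq0$. Otherwise, the induction hypothesis for $C-j$ gives
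\[
P(C)\geq P(C-i-j)+u_i(C-j)-p_i(C-j)+u_j(C)+p_j(C),
\]
while \eqref{eq:upper} for player $j$ and coalition $C-i$ gives
\[
P(C-i)\leq P(C-i-j)+u_j(C-i)+p_j(C-i).
\]
Subtracting, we obtain
\begin{align*}
P(C)-P(C-i)&\geq u_i(C-j)-p_i(C-j)+m_{ji}(C)+p_{ji}\\
&=u_i(C)-p_i(C)+\bigl(p_{ij}+p_{ji}-m_{ij}(C)+m_{ji}(C)\bigr).
\end{align*}
The last bracket is nonnegative by \eqref{eq:hyp}, which proves \eqref{eq:lower}.

Now consider an exchange as in the statement, and write $C_i=C_\pi(i)$ and $D_i=C_{\pi'}(i)$. First remove all members of $M$, and then insert them at their destinations. Each coalition changes by at most one player in each of the two stages, so
\[
\Phi(\pi')-\Phi(\pi)=\sum_{i\in M}\Bigl(\bigl[P(D_i)-P(D_i-i)\bigr]-\bigl[P(C_i)-P(C_i-i)\bigr]\Bigr).
\]
Apply \eqref{eq:lower} to $D_i$ and \eqref{eq:upper} to $C_i$. The sets $C_i-i$ and $D_i-i$ lie in different coalitions of $\pi$, so $p_i(C_i)+p_i(D_i)\leq p_i(N)$. This gives \eqref{eq:exchange}.\qed
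\end{proof}

We next record the local description of subset neutrality. The condition is the balanced contributions property of Myerson (1980), whose connection with potentials is classical (Hart and Mas-Colell, 1989).

\begin{proposition}
\label{prop:local}
A game is subset-neutral if and only if $m_{ij}(C)=m_{ji}(C)$ for all coalitions $C$ and distinct $i,j\in C$. In particular, a subset-neutral game is one-sidedly neutral on every admission rule.
\end{proposition}

\begin{proof}
In a subset-neutral game, $m_{ij}(C)=\sum_{\{i,j\}\subseteq T\subseteq C}w(T)$, which is symmetric in $i$ and $j$. Conversely, if the equalities hold, Lemma~\ref{lem:potential} with $p=0$ and $\cA_i=N_i$ gives $u_i(C)=P(C)-P(C-i)$. Define $w$ recursively by $P(C)=\sum_{\emptyset\neq T\subseteq C}w(T)$. Then $u_i(C)=\sum_{i\in T\subseteq C}w(T)$.\qed
\end{proof}

By \eqref{eq:exchange}, deviations cannot cycle when the preferences are subset-neutral. The next two examples therefore show that one-sided neutrality, on $\cV$ or on $\cW$, allows strictly more preference profiles.

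\begin{example}
Consider an additively separable game with four players. For $i\in\{1,2,3\}$, let $v_i(4)=v_4(i)=1$. Let $v_1(2)=v_2(3)=v_3(1)=-2$ and $v_2(1)=v_3(2)=v_1(3)=-3$. The only viable coalitions with more than one member are the pairs $\{i,4\}$, so the game is one-sidedly neutral on $\cV$. Starting from $\{1,2\},\{3\},\{4\}$, let player 2 join 3, then 3 join 1, and then 1 join 2. This is a cycle of deviations.
\end{example}

\begin{example}
Take any subset-neutral game $u'$ and add personal grudges:
\[
u_i(C)=u'_i(C)-\sum_{j\in C-i}c_{ij}.
\]
Here each $c_{ij}\geq0$ is either zero or larger than every gain of $i$ from $j$ in $u'$. Grudges need not be returned, and their sizes may all differ. If $i$ is welcome in $D$, then $c_{ji}=0$ for all $j\in D-i$, so $m_{ij}(C)-m_{ji}(C)=-c_{ij}\leq0$ for $\{i,j\}\subseteq C\subseteq D$. Hence $u$ is one-sidedly neutral on $\cW$. Such a game need not have a Nash stable partition: take $n=2$, let both players value the pair at $1$ and being alone at $0$ in $u'$, and put $c_{12}=0$ and $c_{21}=2$.
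\end{example}

We can now state our first extension of Suksompong's theorem.

\begin{theorem}
\label{thm:exact}
\begin{enumerate}[(a)]
\item A game that is one-sidedly neutral on $\cV$ has a Nash stable partition.
\item A game that is one-sidedly neutral on $\cV\cap\cW$ has an individually stable partition.
\item In a game that is one-sidedly neutral on $\cW$, every sequence of accepted deviations is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
In each part, apply Lemma~\ref{lem:potential} with $p=0$ and the rule $\cA$ named there. By \eqref{eq:exchange}, a deviation by $i$ that creates a coalition in $\cA_i$ strictly increases $\Phi$. There are finitely many partitions, so (c) follows.

For (a) and (b), let $\pi$ maximize $\Phi$. Since $\{i\}\in\cA_i$ for all $i$, every coalition of $\pi$ is individually rational. Suppose that $i$ has a deviation from $\pi$, and let $D$ be her new coalition. Then $D\succ_i C_\pi(i)\succeq_i\{i\}$ and $D-i\in\pi$, so $D\in\cV_i$. In (a), this contradicts the maximality of $\Phi(\pi)$. In (b), it gives the same contradiction whenever the deviation is accepted.\qed
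\end{proof}

For substitutable games there is a simple sufficient condition.

\begin{corollary}
\label{cor:mutual}
Suppose that a game is substitutable, and that $m_{ij}(C)=m_{ji}(C)$ whenever both numbers are nonnegative. Then every sequence of accepted deviations is finite, and an individually stable partition exists.
\end{corollary}

\begin{proof}
Let $i\neq j$ and $\{i,j\}\subseteq C\subseteq D\in\cW_i$. Then $m_{ji}(D)\geq0$, and so $m_{ji}(C)\geq0$. Either $m_{ij}(C)$ is negative or it equals $m_{ji}(C)$. In both cases $m_{ij}(C)\leq m_{ji}(C)$, and Theorem~\ref{thm:exact}(c) applies.\qed
\end{proof}

For additively separable games, the corollary requires $v_i(j)=v_j(i)$ only when both values are nonnegative. This includes the symmetric games, as well as the games with at most one nonnegative value studied by Brandt et al.\ (2024). To show that the condition cannot be weakened, let $R\subseteq\mathbb{R}^2$ be closed under swapping coordinates and contain the diagonal $\{(x,x):x\in\mathbb{R}\}$. An \textit{$R$-game} is an additively separable game, on any number of players, with $(v_i(j),v_j(i))\in R$ for all $i\neq j$.

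\begin{theorem}
\label{thm:maximal}
Let $R$ be as above. Every $R$-game has an individually stable partition if and only if $R$ contains no point $(x,y)$ with $x>y\geq0$. Every $R$-game has a Nash stable partition if and only if $R$ is the diagonal.
\end{theorem}

\begin{proof}
Sufficiency follows from Corollary~\ref{cor:mutual} and Theorem~\ref{thm:exact}(a). For necessity, let $(x,y)\in R$ with $x>y$.

Suppose first that $y\geq0$. We adapt the five-player cycle of Bogomolnaia and Jackson (2002) so that only one pair is asymmetric. Choose $y<z_1<z_2<z_3<z_4<x$. Give the pair $\{t,t+1\}$ the symmetric value $z_t$ for $1\leq t\leq4$, and let $v_5(1)=x$ and $v_1(5)=y$. Give all other pairs the symmetric value $-(2x+1)$. A player who shares a coalition with a non-neighbor on the cycle has negative utility. An individually stable partition must therefore consist of singletons and pairs of neighbors, and so some player $s$ is alone. Her predecessor on the cycle strictly prefers being with $s$ to being alone or with her other neighbor, and $s$ accepts her. Hence no partition is individually stable, and none is Nash stable.

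Now suppose that $y<0$, and choose $\max\{0,-x\}<\alpha<\beta<-y$. Take three players with $v_1(2)=x$ and $v_2(1)=y$, and give $\{1,3\}$ and $\{2,3\}$ the symmetric values $\alpha$ and $\beta$. If 1 and 2 are together, then 2 has negative utility and leaves. If everyone is alone, then 1 joins 3. From $\{1,3\},\{2\}$, player 3 joins 2. From $\{2,3\},\{1\}$, player 1 joins the pair. Hence no partition is Nash stable.\qed
\end{proof}

\section{Approximate neutrality}
\label{sec:approx}

The last proof shows that an arbitrarily small asymmetry in a single pair can rule out exact stability. In this section, we determine how much stability can be guaranteed for given bounds on the asymmetries.

Throughout, $\delta_{ij}=\delta_{ji}\geq0$ for $i\neq j$, and $\eps\in\mathbb{R}^N_{\geq0}$. For $S\subseteq N$ we write
\[
\delta(S)=\sum_{i,j\in S,\ i<j}\delta_{ij}\qquad\text{and}\qquad\eps(S)=\sum_{i\in S}\eps_i.
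\]

\begin{definition}
A game is \textit{$\delta$-neutral} if $|m_{ij}(C)-m_{ji}(C)|\leq\delta_{ij}$ for all coalitions $C$ and distinct $i,j\in C$.
\end{definition}

Every game is $\delta$-neutral for some $\delta$. By Proposition~\ref{prop:local}, the $0$-neutral games are the subset-neutral ones.

To apply Lemma~\ref{lem:potential}, we divide each $\delta_{ij}$ between $i$ and $j$. The next lemma is the fractional form of the orientation theorem of Hakimi (1965). We include the standard proof.

\begin{lemma}
\label{lem:orient}
If $\delta(S)\leq\eps(S)$ for all $S\subseteq N$, then there are $p_{ij}\geq0$ with $p_{ij}+p_{ji}=\delta_{ij}$ for all $i\neq j$ and $p_i(N)\leq\eps_i$ for all $i$.
\end{lemma}

\begin{proof}
On the compact set of all $p\geq0$ with $p_{ij}+p_{ji}=\delta_{ij}$, minimize the total excess $\sum_i\max\{0,p_i(N)-\eps_i\}$. Suppose that $p_i(N)>\eps_i$ at a minimizer. Let $S$ consist of $i$ and all players reachable from $i$ along arcs $(j,k)$ with $p_{jk}>0$. Then $\sum_{j\in S}p_j(N)=\delta(S)\leq\eps(S)$, so some $\ell\in S$ has $p_\ell(N)<\eps_\ell$. On each arc $(j,k)$ of a simple path from $i$ to $\ell$, transfer the same small amount from $p_{jk}$ to $p_{kj}$. This lowers the total excess, a contradiction.\qed
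\end{proof}

For the converse, we build subset-neutral games whose only possible stable partitions form a cycle of moves with zero improvement. We then distribute the permitted asymmetry around this cycle.

\begin{lemma}
\label{lem:counter}
Suppose that $\delta(S)>\eps(S)$ for some $S\subseteq N$. Then some additively separable $\delta$-neutral game has no $\eps$-Nash stable partition. If moreover $|S|\geq3$, then some $\delta$-neutral game has no $\eps$-individually stable partition.
\end{lemma}

\begin{proof}
Necessarily $|S|\geq2$. Relabel the players so that $S=\{a,b\}\cup K$, where $K=\{1,\ldots,k\}$ and $k=|S|-2$.

\medskip\noindent\textit{Step 1: two subset-neutral games.}
Put $W=\sum_{t=1}^k(k+t)$ and $H=2W+1$. We define a game $u^-$ and, when $k\geq1$, a game $u^+$. Both have the team values
\[
w(\{s,t\})=1,\qquad w(\{a,t\})=2k+1-t,\qquad w(\{b,t\})=k+t
\]
for $t\in K$ and $s\in K-t$, and the value $-H$ for every pair not contained in $S$. Note that the values $w(\{a,t\})$ sum to $W$, and so do the values $w(\{b,t\})$. In addition,
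\begin{itemize}
\item in $u^-$, we set $w(\{a,b\})=-W$;
\item in $u^+$, we set $w(\{a,b\})=W$ and $w(\{a,b,t\})=-H$ for all $t\in K$.
\end{itemize}
All remaining team values are zero. Both games have integer utilities, and $u^-$ is additively separable.

In the following partitions, all players outside $S$ are alone. For $0\leq t\leq k$, let $\pi_t$ divide $S$ into $\{a,1,\ldots,t\}$ and $\{b,t+1,\ldots,k\}$. For $u^-$, let $\pi_*$ have the coalition $S$. For $u^+$, let $\pi_*$ have the coalitions $\{a,b\}$ and $K$. Call these $k+2$ partitions \textit{special}.

If $S$ is divided into $\{a\}\cup X$ and $\{b\}\cup(K\setminus X)$, then in either game a player $t\in K\setminus X$ who moves to the coalition of $a$ has improvement
\begin{equation}
\label{eq:gain}
(2k+1-t+|X|)-(k+t+k-|X|-1)=2(|X|+1-t).
\end{equation}
Call a move \textit{strictly accepted} if it raises the utility of every member of the receiving coalition by at least $1$. This holds vacuously for a move to an empty coalition.

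\medskip\noindent\textit{Step 2: partitions that are not special.}
We claim that in either game, such a partition admits a strictly accepted move with improvement at least $1$. If a player outside $S$ is not alone, she has negative utility and can move to an empty coalition. So assume that these players are all alone.

Suppose that $a$ and $b$ are apart. If some $t\in K$ is with neither of them, her utility is at most $k-1$, and she obtains at least $k+1$ by joining $a$. Otherwise the coalitions in $S$ are $\{a\}\cup X$ and $\{b\}\cup(K\setminus X)$ with $X\neq\{1,\ldots,|X|\}$. Then some $t\leq|X|$ lies in $K\setminus X$, and by \eqref{eq:gain} she improves by at least $2$ by joining $a$. Both moves are strictly accepted, since the pair values involved are positive integers and the new coalition does not contain $b$.

Suppose that $a$ and $b$ are together, in the coalition $\{a,b\}\cup X$ with $X\subseteq K$. In $u^-$ we have $X\neq K$, so $a$ has negative utility and can move to an empty coalition. In $u^+$ the same is true if $X\neq\emptyset$, since her utility is then at most $2W-H=-1$. If $X=\emptyset$ in $u^+$, then $K$ is divided into at least two coalitions. A member of a smallest one improves by at least $1$ by joining another of them, and this move is strictly accepted. This proves the claim.

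\medskip\noindent\textit{Step 3: the cycle.}
The special partitions form a cycle of moves
\[
\pi_0\to\pi_1\to\cdots\to\pi_k\to\pi_*\to\pi_0,
\]
each with improvement zero. Indeed, $\pi_{t-1}\to\pi_t$ is a move by $t$, to which \eqref{eq:gain} applies with $|X|=t-1$. In $u^-$, player $b$ then joins $\{a\}\cup K$, and $a$ moves to an empty coalition. Each has utility $0$ before and after her move. In $u^+$, player $a$ instead joins $b$, and $b$ then joins $K$. Each has utility $W$ before and after her move. In $u^+$ all moves of the cycle are strictly accepted, because all pair values within $S$ are positive integers and no team $\{a,b,t\}$ ever forms.

In either cycle, each member of $S$ moves exactly once, and her old and new coalitions together cover $S$. For distinct $i,j\in S$, let $\sigma_{ij}=1$ if $i$ joins $j$ in her move, and $\sigma_{ij}=-1$ if she leaves $j$. Whether $i$ and $j$ are together changes at their two moves and at no other. One of these moves must unite them and the other must separate them, so $\sigma_{ji}=-\sigma_{ij}$.

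\medskip\noindent\textit{Step 4: adding asymmetry.}
Let $\eta=(\delta(S)-\eps(S))/|S|>0$. For distinct $i,j\in S$, put
\[
r_i=\eps_i+\eta-\frac12\sum_{\ell\in S-i}\delta_{i\ell},\qquad q_{ij}=\frac{\delta_{ij}}2+\frac{r_i-r_j}{|S|}.
\]
We have $\sum_{i\in S}r_i=0$, and hence
\[
q_{ij}+q_{ji}=\delta_{ij},\qquad\sum_{j\in S-i}q_{ij}=\eps_i+\eta.
\]
Set $v_i(j)=\sigma_{ij}q_{ij}$ for distinct $i,j\in S$, and $v_i(j)=0$ for all other pairs. Choose $L>\max_i\bigl(\eps_i+\sum_{j\neq i}|v_i(j)|\bigr)$, and define
\[
u_i(C)=L\,u_i^{\pm}(C)+\sum_{j\in C-i}v_i(j),
\]
where $\sigma$ is taken from the cycle of the chosen game $u^\pm$. By Proposition~\ref{prop:local}, this game satisfies $m_{ij}(C)-m_{ji}(C)=v_i(j)-v_j(i)$. This difference is $\sigma_{ij}\delta_{ij}$ for pairs within $S$ and zero otherwise, so $u$ is $\delta$-neutral.

In $u$, the move of $i$ on the cycle has improvement $\sum_{j\in S-i}\sigma_{ij}v_i(j)=\eps_i+\eta$. A move of $i$ from Step~2 has improvement at least $L-\sum_{j\neq i}|v_i(j)|>\eps_i$. Thus every partition admits an $\eps$-deviation, and the choice $u^-$ proves the first assertion. For the choice $u^+$, each of these moves changes the utility of any receiving player $j$ by at least $L-|v_j(i)|>0$. They are therefore all accepted, which proves the second assertion.\qed
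\end{proof}

The lemmas combine into an exact characterization.

\begin{theorem}
\label{thm:threshold}
For any $\delta$ and $\eps$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\delta(S)\leq\eps(S)$ for all $S\subseteq N$.
\item In every $\delta$-neutral game, all sequences of $\eps$-deviations are finite, and there is a partition from which every exchange, by any set $M$, has total improvement at most $\eps(M)$.
\item Every $\delta$-neutral game has an $\eps$-Nash stable partition.
\item Every additively separable $\delta$-neutral game has an $\eps$-Nash stable partition.
\end{enumerate}
If (i) fails for a set of at least three players, then some $\delta$-neutral game has no $\eps$-individually stable partition.
\end{theorem}

\begin{proof}
Assume (i), and take $p$ from Lemma~\ref{lem:orient}. A $\delta$-neutral game satisfies \eqref{eq:hyp} with $\cA_i=N_i$. Since $p_i(N)\leq\eps_i$, inequality \eqref{eq:exchange} shows that $\Phi$ strictly increases under every exchange by a set $M$ with total improvement greater than $\eps(M)$. This includes every $\eps$-deviation, so sequences of $\eps$-deviations are finite, and a maximizer of $\Phi$ is the partition required in (ii). Clearly (ii) implies (iii), and (iii) implies (iv). Lemma~\ref{lem:counter} shows that (iv) implies (i), and also gives the last assertion.\qed
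\end{proof}

Even for $\delta=\eps=0$, part (ii) adds to the conclusion of Suksompong's theorem. A subset-neutral game has a Nash stable partition from which no swap or rotation makes all participants weakly better off and one of them strictly better off. Swaps in additively separable games with fixed coalition sizes were studied by Bil\`o et al.\ (2022).

When all players have the same tolerance, the answer is determined by the densest part of the weighted graph of asymmetries.

\begin{corollary}
The least common tolerance $\eps_1=\cdots=\eps_n$ for which every $\delta$-neutral game has an $\eps$-Nash stable partition is
\[
\max_{\emptyset\neq S\subseteq N}\frac{\delta(S)}{|S|}.
\]
If the maximum is attained by a set of at least three players, it is also the least common tolerance for individual stability. In particular, if $n\geq3$ and all $\delta_{ij}$ equal $c$, both thresholds equal $(n-1)c/2$.
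\end{corollary}

The required tolerance need not grow with the number of asymmetric relationships in which a player takes part. If all $\delta_{ij}\leq c$, then tolerance $c$ suffices when the pairs with $\delta_{ij}>0$ form a forest, and $3c$ suffices when they form a planar graph.

The negative statements have two limitations. They use symmetric values that are large compared with $\delta$, so smaller tolerances may suffice when utilities are bounded. Also, we do not settle individual stability when (i) fails only for sets of size two. The restriction on $|S|$ cannot simply be dropped, since every two-player game has an individually stable partition.

Finally, Theorem~\ref{thm:threshold} gives exact stability when distinct utility levels are far enough apart.

\begin{corollary}
\label{cor:gaps}
Consider a $\delta$-neutral game in which, for every $i$, any two distinct values of $u_i$ differ by at least $g_i>0$. If $\delta(S)<\sum_{i\in S}g_i$ for every nonempty $S$, then a Nash stable partition exists. This applies in particular if utilities are integers, all $\delta_{ij}\leq1$, and the pairs with $\delta_{ij}>0$ form a forest.
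\end{corollary}

\begin{proof}
Choose $\theta\in(0,1)$ with $\delta(S)\leq\theta\sum_{i\in S}g_i$ for all $S$, and put $\eps_i=\theta g_i$. Every deviation is an $\eps$-deviation, so Theorem~\ref{thm:threshold} gives a Nash stable partition. In the special case, take $g_i=1$ and note that $\delta(S)\leq|S|-1$ for nonempty $S$.\qed
\end{proof}

This special case already includes preferences that are not subset-neutral.

\begin{example}
Consider the additively separable game on three players in which $v_1(2)=v_2(3)=1$ and the other four values are $2$. The asymmetric pairs $\{1,2\}$ and $\{2,3\}$ form a path, so Corollary~\ref{cor:gaps} applies. We have $\{1,3\}\succ_1\{1,2\}$, $\{1,2\}\succ_2\{2,3\}$, and $\{2,3\}\sim_3\{1,3\}$. A subset-neutral representation would require $w(\{1,3\})>w(\{1,2\})>w(\{2,3\})=w(\{1,3\})$, which is impossible.
\end{example}

\begin{thebibliography}{99}

\bibitem{AS} Azrieli, Y., Shmaya, E. (2013). Lipschitz games. \textit{Mathematics of Operations Research} 38.

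\bibitem{BMM} Bil\`o, V., Monaco, G., Moscardelli, L. (2022). Hedonic games with fixed-size coalitions. In \textit{Proceedings of AAAI 2022}.

\bibitem{BJ} Bogomolnaia, A., Jackson, M.O. (2002). The stability of hedonic coalition structures. \textit{Games and Economic Behavior} 38, 201--230.

\bibitem{BBT} Brandt, F., Bullinger, M., Tappe, L. (2024). Stability based on single-agent deviations in additively separable hedonic games. \textit{Artificial Intelligence} 334.

\bibitem{COP} Candogan, O., Ozdaglar, A., Parrilo, P.A. (2013). Dynamics in near-potential games. \textit{Games and Economic Behavior} 82, 66--90.

\bibitem{CK} Caskurlu, B., Kizilkaya, F.E. (2022). On hedonic games with common ranking property. arXiv:2205.11939.

\bibitem{DG} Dr\`eze, J.H., Greenberg, J. (1980). Hedonic coalitions: Optimality and stability. \textit{Econometrica} 48, 987--1003.

\bibitem{G} Gusev, V.V. (2021). Nash-stable coalition partition and potential functions in games with coalition structure. \textit{European Journal of Operational Research} 295.

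\bibitem{Hak} Hakimi, S.L. (1965). On the degrees of the vertices of a directed graph. \textit{Journal of the Franklin Institute} 279, 290--308.

\bibitem{HM} Hart, S., Mas-Colell, A. (1989). Potential, value, and consistency. \textit{Econometrica} 57, 589--614.

\bibitem{Has} Hasan, C. (2026). Stable and budget-feasible coalition formation for clustered federated learning: A hedonic potential-game approach. arXiv:2607.26788.

\bibitem{MS} Monderer, D., Shapley, L.S. (1996). Potential games. \textit{Games and Economic Behavior} 14, 124--143.

\bibitem{My} Myerson, R.B. (1980). Conference structures and fair allocation rules. \textit{International Journal of Game Theory} 9, 169--182.

\bibitem{S} Suksompong, W. (2015). Individual and group stability in neutral restrictions of hedonic games. \textit{Mathematical Social Sciences} 78, 1--5. Also arXiv:1804.03315.

\end{thebibliography}

\end{document}
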